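\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Xo}{\mathbb{X}^{0}_{MPC}}
\newcommand{\Xs}{\mathbb{X}^{\xi}_{MPC}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{\LARGE \bf Predictive Control Barrier Functions: Rates of safety recovery without constraint tightening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Wang, Margellos and Goulart showed that model predictive control (MPC) which minimizes a sum of slacks converges to a maximal safe invariant set. Their theorem gives neither a rate nor convergence to the predictive safe set, on which the value function vanishes. We obtain both without tightening any constraint. Under their assumptions (continuous dynamics, polytopic constraints and a compact invariant terminal set), weighting slack $i$ by $\gamma^{-i}$, $0<\gamma<1$, gives convergence to the predictive safe set, with violations of order $\gamma^k$. For horizon $N\ge3$, the bound on total violation grows by the factor $\gamma^{2-N}$, and no time-invariant state feedback has a better worst-case trade-off. For linear systems with a contractive terminal set no weights are needed: the original controller enters the predictive safe set in finite time, uniformly over all feasible initial states and all choices of minimizers. Its value function decays at an explicit rate, which is sharp for $N\ge3$.
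\end{abstract}

\section{Introduction}
A predictive safety filter certifies a state by finding a constraint-satisfying plan that ends in an invariant terminal set. After an unexpected event there may be no such plan. It then matters whether the controller returns to the certified states, how long this takes, and how much violation occurs on the way.

Wabersich and Zeilinger \cite{WZ} addressed the first question with \emph{Predictive Control Barrier Functions (PCBFs)}, which are value functions of slack-minimizing MPC problems. They tighten the constraints along the horizon and prove asymptotic stability of the resulting, possibly smaller, safe set. Input-to-state stability \cite{DZ1}, a robust formulation \cite{DZ2} and a distributed formulation \cite{Ohnemus} have since been built on this construction.

Huang et al.\ \cite{Huang} removed the tightening. Their main result \cite[Theorem 1]{Huang} states that trajectories converge to the maximal invariant set $\mathbf M$ of feasible states that satisfy the constraints. This set contains the predictive safe set $\Xo$, but it may be larger, and no rate is given. The difficulty is that the optimizer can plan a violation and then postpone it at every step.

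In this work we determine the worst-case price of preventing such postponement, and we show that it cannot last for linear systems with a contractive terminal set. The key step in the linear case is to compare each optimal plan with the inputs that the closed loop \emph{will} apply during the next $N$ steps.

Several of our tools are known. Exponential weights go back to \cite{AM}, increasing weights stabilize MPC in \cite{Alamir}, and exponentially weighted value functions give continuous-time barrier functions in \cite{Choi}. The conflict between the size and the duration of violations is discussed for linear MPC in \cite{SR}. Liu and Ozay \cite{LO} use convex combinations to prove that backward reachable sets converge as the \emph{horizon} grows, and the ratio $\rho$ below appears in their Theorem 5. We show that it also governs the closed loop at a \emph{fixed} horizon.

\textit{Contributions:} All results concern nominal dynamics and globally optimal MPC solutions.
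\begin{itemize}
\item Under the assumptions of \cite{Huang}, geometric weights give convergence to $\Xo$ and any prescribed decay rate $\gamma\in(0,1)$ of the violations. The safe set and the domain are unchanged (Theorem~\ref{th:rate}). For $N\ge3$ the price in total violation is worst-case optimal among time-invariant state feedbacks, and the unweighted controller may never approach $\Xo$ (Theorem~\ref{th:lower}).
\item For linear systems with a contractive terminal set, the controller of \cite{Huang} itself enters $\Xo$ in uniformly bounded time (Theorem~\ref{th:linear}). We give its decay rate, which is sharp for $N\ge3$ (Theorem~\ref{th:sharp}).
\item We give conditions for stability of $\Xo$ (Theorem~\ref{th:stable}). Given a terminal barrier function as in \cite{WZ}, we construct a continuous exponential PCBF whose safe set is all of $\Xo$ (Theorem~\ref{th:cbf}).
\end{itemize}

\textit{Outline:} Section II gives the setting and two cited lemmas. Section III contains the results and their proofs, Section IV treats three examples, and Section V concludes.

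\textit{Notation:} We write $|x|_S$ for the Euclidean distance from $x$ to $S$, $t_+=\max\{0,t\}$ (componentwise for vectors) and $\log_+t=\log\max\{1,t\}$. Closed-loop states and inputs are $x(k)$ and $u(k)$. A \emph{plan} is a sequence $\bu=(u_0,\dots,u_{N-1})$, and $x_i(x,\bu)$ is the state it produces from $x$ after $i$ steps. Polytopes are bounded.

\section{Preliminaries}
\subsection{Problem formulation}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad u(k)\in\U\subset\R^m,
\end{equation}
and safety means $x(k)\in\X=\{x\in\R^n:c(x)\le0\}$. The following assumption, taken from \cite{Huang}, holds throughout.

\begin{assumption}\label{as:base}
The map $f$ is continuous, $c:\R^n\to\R^{n_x}$ is affine, and $\U$ and $\X$ are polytopes. The terminal set $\X_f\subseteq\X$ is non-empty and compact, and there is $\kappa_f:\X_f\to\U$ with $f(x,\kappa_f(x))\in\X_f$ for all $x\in\X_f$.
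\end{assumption}

The \emph{violation} at $x$ is $\ell(x)=\max\{0,c_1(x),\dots,c_{n_x}(x)\}$. For $\xi\ge0$ the set $\X(\xi)=\{x:\ell(x)\le\xi\}$ is compact, since it is a polyhedron with the same recession cone as $\X$.

\subsection{Safety and barrier certificates}
\begin{definition}[Exponential CBF, cf.\ \cite{AS}]
A continuous function $W:\R^n\to\R$ is an exponential control barrier function (CBF) with rate $\gamma\in(0,1)$, safe set $\{W\le0\}$ and domain $D\supseteq\{W\le0\}$ if $\min_{u\in\U}W(f(x,u))\le\gamma W(x)$ for all $x\in D$.
\end{definition}

\begin{definition}[Contractive set, cf.\ \cite{Blanchini}]
The set $\X_f$ is $\lambda$-contractive, with $\lambda\in[0,1)$, if it is convex, has the origin in its interior, and $\kappa_f$ can be chosen with $f(x,\kappa_f(x))\in\lambda\X_f$ for all $x\in\X_f$.
\end{definition}

\subsection{Stability and convergence results}
\begin{definition}[Stability of a set]
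Let $S\subseteq D$. The set $S$ is stable in $D$ if for each $\epsilon>0$ there is $\delta>0$ such that $x(0)\in D$ and $|x(0)|_S<\delta$ imply $|x(k)|_S<\epsilon$ for all $k$. It is asymptotically stable in $D$ if also $|x(k)|_S\to0$ whenever $x(0)\in D$.
\end{definition}

\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
For each matrix $F$ there is a constant $H_F$ such that, whenever $P_b=\{z:Fz\le b\}$ is non-empty, $|z|_{P_b}\le H_F\|(Fz-b)_+\|$ for all $z$.
\end{lemma}

\begin{lemma}[{\L ojasiewicz inequality \cite[Theorem 6.4]{BM}}]\label{lem:loj}
Let $g_1,g_2$ be continuous subanalytic functions on a compact subanalytic set, with $g_1^{-1}(0)\subseteq g_2^{-1}(0)$. Then $|g_2|\le L|g_1|^\alpha$ for some $L,\alpha>0$.
\end{lemma}

We also use that the projection of a compact semianalytic set is subanalytic, as is the distance to that projection \cite{BM}.

\section{Safe MPC}
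Fix a horizon $N\ge2$ and $\gamma\in(0,1]$, and consider
\begin{equation}\label{eq:mpc}
\begin{split}
V_\gamma(x)=\min_{\bu,\,\xi}\ &\sum_{i=0}^{N-1}\gamma^{-i}\xi_i\\
\text{s.t. }\ &\bu\in\U^N,\quad x_N(x,\bu)\in\X_f,\\
&\xi_i\ge0,\quad x_i(x,\bu)\in\X(\xi_i),\quad i<N.
\end{split}
\end{equation}
The problem of \cite{Huang} is the case $\gamma=1$. Eliminating the slacks gives the cost
\[
J_\gamma(x,\bu)=\sum_{i=0}^{N-1}\gamma^{-i}\ell(x_i(x,\bu)).
\]
A plan in $\U^N$ is \emph{feasible} if it ends in $\X_f$. Let $\Xs$ be the set of states that have a feasible plan, and $\Xo$ the set of states that have a feasible plan of zero cost. Neither set depends on $\gamma$. By compactness the minimum is attained on $\Xs$, so $\Xo=\{V_\gamma=0\}$. Comparing weights gives
\begin{equation}\label{eq:compare}
0\le V_1-\ell\le V_\gamma-\ell\le\gamma^{1-N}(V_1-\ell).
\end{equation}

A \emph{closed-loop trajectory} starts in $\Xs$ and applies at each time $k$ the first input of some optimal plan $\bu_k^*$.

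\textbf{Remarks.} The choice of $\bu^*_k$ among the minimizers is arbitrary and may vary with time. This covers the two-stage safety filter of \cite[Algorithm 1]{WZ} when it is run with \eqref{eq:mpc}, as in the simulations of \cite{Huang}.

\subsection{Convergence of the MPC formulation}
The quantity $V_1(x)-\ell(x)$ is the least future violation of any feasible plan at $x$. We use it as the benchmark for all controllers.

\begin{definition}
A controller has violation ratio $C\ge1$ if all its trajectories with $x(0)\in\Xs$ satisfy
\begin{equation}\label{eq:ratio}
\sum_{k=1}^\infty\ell(x(k))\le C\big(V_1(x(0))-\ell(x(0))\big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:omega}
The function $\omega(v)=\max\{|x|_{\Xo}:V_1(x)\le v\}$, $v\ge0$, is finite and non-decreasing, and $\omega(v)\to0$ as $v\to0$. If $f$ is real analytic and $\X_f$ is semialgebraic, then $\omega(v)\le Lv^\alpha$ on $[0,1]$ for some $L,\alpha>0$.
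\end{lemma}

\textit{Proof.} Let $Z_v$ be the set of $(x,\bu)\in\X(v)\times\U^N$ with $x_N(x,\bu)\in\X_f$ and $J_1(x,\bu)\le v$. It is compact, and its projection is $\{V_1\le v\}$ because $J_1(x,\bu)\ge\ell(x)$. As $v\downarrow0$ these compact projections decrease to $\Xo$, so they eventually lie in any given neighbourhood of $\Xo$. This proves the first claim.

In the analytic case, $Z_0$, $Z_1$ and the graph of $J_1$ are semianalytic, and $\Xo$ is the projection of $Z_0$. Apply Lemma~\ref{lem:loj} on $Z_1$ with $g_1=J_1$ and $g_2(x,\bu)=|x|_{\Xo}$. \qed

\begin{lemma}\label{lem:shift}
Let $x(k)\in\Xs$. Form $\hat\bu_{k+1}$ from $\bu_k^*$ by deleting the first input and appending $\kappa_f(x_N(x(k),\bu_k^*))$. This plan is feasible at $x(k+1)$, and
\begin{equation}\label{eq:shift}
J_\gamma(x(k+1),\hat\bu_{k+1})=\gamma\big(V_\gamma(x(k))-\ell(x(k))\big).
\end{equation}
\end{lemma}

\textit{Proof.} Feasibility follows from invariance of $\X_f$. Each of the stages $1,\dots,N-1$ moves one place forward, which multiplies its weight by $\gamma$. The new stage $N-1$ lies in $\X_f\subseteq\X$ and costs nothing. \qed

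\begin{theorem}\label{th:rate}
Every closed-loop trajectory of \eqref{eq:mpc} satisfies
\begin{gather}
\ell(x(k))\le V_\gamma(x(k))\le\gamma^kV_\gamma(x(0)),\label{eq:decay}\\
|x(k)|_{\Xo}\le\omega\big(\gamma^kV_\gamma(x(0))\big),\label{eq:dist}
\end{gather}
and the controller has violation ratio $\gamma^{2-N}$. In particular, if $\gamma<1$ then every trajectory converges to $\Xo$. If moreover $f$ is real analytic and $\X_f$ is semialgebraic, then $|x(k)|_{\Xo}=O(\gamma^{\alpha k})$, with $\alpha>0$ independent of $\gamma$.
\end{theorem}

\textit{Proof.} Lemma~\ref{lem:shift} gives \eqref{eq:decay}. Since $V_1\le V_\gamma$, Lemma~\ref{lem:omega} gives \eqref{eq:dist} and the convergence statements. Lemma~\ref{lem:shift} also gives $\ell(x(k))\le V_\gamma(x(k))-V_\gamma(x(k+1))$. Hence
\[
\sum_{k\ge1}\ell(x(k))\le V_\gamma(x(1))\le\gamma\big(V_\gamma(x(0))-\ell(x(0))\big),
\]
and \eqref{eq:compare} yields the ratio. \qed

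For $N\ge3$, a ratio $C>1$ therefore allows the rate $C^{-1/(N-2)}$. We next show that no better rate can be guaranteed. A \emph{state feedback} is any time-invariant map $\kappa:\R^n\to\U$; it need not be continuous or come from an MPC problem.

\begin{theorem}\label{th:lower}
Let $N\ge3$. Each statement below holds for some three-dimensional system that satisfies Assumption~\ref{as:base} with a contractive terminal set, and for some $x(0)\in\Xs$.
\begin{enumerate}
\item[(a)] Given $C\ge1$ and $0<\mu<C^{-1/(N-2)}$ in advance, there is $\delta>0$ such that every state feedback with violation ratio $C$ has $\ell(x(k))\ge\delta\mu^k$ for all $k\ge1$.
\item[(b)] Every state feedback with violation ratio $1$, and every closed-loop trajectory of \eqref{eq:mpc} with $\gamma=1$, has $|x(k)|_{\Xo}\ge1/10$ for all $k$.
\end{enumerate}
\end{theorem}

\textit{Proof.} Let $x=(p,a,y)$, $\U=[\delta,2]$, $\ell(x)=(\|x\|_\infty-1)_+$, $\X_f=[-\frac14,\frac14]\times[-1,1]^2$ and
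\begin{equation}\label{eq:counter}
\begin{split}
p^+&=p\min\{1,2-u\},\qquad a^+=g(a),\\
y^+&=p\,(1+a\min\{1,u\}).
\end{split}
\end{equation}
For (a), take $g(a)=\mu a$, $I=(0,1]$ and $\delta>0$ with $C(N\delta+\mu^{N-2})<1$. For (b), take $g(a)=(2a+1)/4$, $I=(\frac12,1]$, $\delta=0$ and $C=1$. In both cases $g(I)\subseteq I$ and $g(a)<a$ on $I$. On $\X_f$ the input $u=2$ gives $p^+=0$, $|y^+|\le\frac12$, and $|a^+|\le\mu$ or $|a^+|\le\frac34$, respectively. Thus $\X_f$ is contractive.

Let $x=(1,a,y)$ with $a\in I$ and $y$ arbitrary. The plan $(\delta,\dots,\delta,2,2)$ is feasible. Its violation is at most $\delta a$ at stages $1,\dots,N-2$, and equals the iterate $g^{N-2}(a)$ at stage $N-1$. Therefore
\[
C\big(V_1(x)-\ell(x)\big)\le C\big(N\delta a+g^{N-2}(a)\big)<a.
\]
Any input $u\ge1$ causes the violation $a$ at the next step. By \eqref{eq:ratio}, applied with initial state $x$, a feedback with ratio $C$ must choose $u<1$. In case (b), so must every optimal plan with $\gamma=1$. The successor is $(1,g(a),1+au)$, which has the same form as $x$.

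Starting from $x(0)=(1,1,0)$, we obtain $p(k)=1$, $a(k)=g^k(1)$ and $\ell(x(k+1))\ge\delta a(k)$ for all $k$. This proves (a).

In case (b), a point within $1/10$ of $x(k)$ has $p\ge\frac9{10}$ and $a\ge\frac25$, and $g$ preserves the latter bound. A plan from this point can reach $\X_f$ only by using an input greater than $1$. The first such input gives $y\ge\frac9{10}\cdot\frac75>1$, so the point is not in $\Xo$. \qed

\textbf{Remarks.} By part (b), the set $\mathbf M$ in \cite[Theorem 1]{Huang} cannot be replaced by $\Xo$ unless the controller or the assumptions change. By part (a), no state feedback can in general combine finite-time recovery with a finite ratio. The restriction to state feedback is essential, since a controller with memory could simply execute its first plan.

\subsection{Finite-time convergence for linear systems}
The trade-off above disappears under the following assumption.

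\begin{assumption}\label{as:lin}
The dynamics are $f(x,u)=Ax+Bu$, and $\X_f$ is $\lambda$-contractive.
\end{assumption}

The terminal set need not be a polytope. We take the contracting $\kappa_f$ in Lemma~\ref{lem:shift}, so $\hat\bu_k$ ends in $\lambda\X_f$. Write $x_N(x,\bu)=A^Nx+G\bu$, and note that $J_\gamma$ is convex. For $R>1$ set
\begin{equation}\label{eq:rho}
\rho=\frac{R-1}{R-\lambda}\in(0,1),\quad\text{so that}\quad\rho\lambda+(1-\rho)R=1.
\end{equation}

\begin{lemma}\label{lem:repair}
Under Assumption~\ref{as:lin} there is $v_*>0$ with the following property, for all $x\in\R^n$ and $s\in\R$. Suppose $\hat\bu,\tilde\bu\in\U^N$ satisfy
\[
x_N(x,\hat\bu)\in\lambda\X_f,\quad J_\gamma(x,\hat\bu)\le s+v_*,\quad J_\gamma(x,\tilde\bu)\le s.
\]
Then $V_\gamma(x)\le s$.
\end{lemma}

\textit{Proof.} Consider the linear inequalities in $(\bv,\xi)$
\[
\bv\in\U^N,\quad\xi_i\ge0,\quad c_j(x_i(x,\bv))\le\xi_i,\quad\sum_i\gamma^{-i}\xi_i\le s,
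\]
where $i<N$ and $j\le n_x$. They contain no terminal constraint, and $x$ and $s$ enter only their right-hand side. The plan $\tilde\bu$ with its minimal slacks is a solution. The plan $\hat\bu$ with its minimal slacks can violate only the last inequality, and by at most $v_*$.

By Lemma~\ref{lem:hoffman} there is a solution with $\|G(\bv-\hat\bu)\|\le Hv_*$, where $H>0$ does not depend on $x$, $s$ or $v_*$. Let $\X_f$ contain the closed ball of radius $r>0$ about the origin, and choose $v_*=(1-\lambda)r/H$. Then $\bv$ ends in $\lambda\X_f+(1-\lambda)\X_f=\X_f$ and costs at most $s$. \qed

Now fix a closed-loop trajectory and a time $T\ge N$. For $0\le k\le T$ define
\[
S_k=\sum_{j=k}^{T-1}\gamma^{k-j}\ell(x(j)),\qquad E_k=V_\gamma(x(k))-S_k.
\]
Thus $E_k$ is the cost planned at time $k$ minus the cost actually incurred before time $T$. In particular, $E_0\le V_\gamma(x(0))$ and $E_T=V_\gamma(x(T))$.

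\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as:lin}, $0\le E_k\le\gamma E_{k-1}$ for $1\le k\le T$. Moreover, for $1\le k\le T-N$:
\begin{enumerate}
\item[(i)] if $x(k+N)\in R\X_f$, then $E_k\le\gamma\rho E_{k-1}$;
\item[(ii)] if $E_{k-1}\le v_*$, then $E_k=0$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Since $S_k=\gamma(S_{k-1}-\ell(x(k-1)))$, equation \eqref{eq:shift} reads
\begin{equation}\label{eq:hat}
J_\gamma(x(k),\hat\bu_k)=S_k+\gamma E_{k-1}.
\end{equation}
Hence $E_k\le\gamma E_{k-1}$. As $E_T\ge0$, all $E_k$ are non-negative.

For $k\le T-N$, let $\tilde\bu_k=(u(k),\dots,u(k+N-1))$ consist of the inputs applied along the fixed trajectory. This plan ends at $x(k+N)$ and need not be feasible, but
\begin{equation}\label{eq:tilde}
J_\gamma(x(k),\tilde\bu_k)\le S_k.
\end{equation}
In case (i), the plan $\rho\hat\bu_k+(1-\rho)\tilde\bu_k\in\U^N$ ends in $\rho\lambda\X_f+(1-\rho)R\X_f$, which equals $\X_f$ by convexity and \eqref{eq:rho}. By \eqref{eq:hat} and \eqref{eq:tilde}, it costs at most $S_k+\gamma\rho E_{k-1}$. This proves (i). In case (ii), Lemma~\ref{lem:repair} with $s=S_k$ gives $V_\gamma(x(k))\le S_k$, so $E_k=0$. \qed

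\begin{theorem}\label{th:linear}
Let Assumption~\ref{as:lin} hold and let $\gamma\in(0,1]$, which includes the controller of \cite{Huang}. Consider any closed-loop trajectory, put $v_0=V_\gamma(x(0))$, and take $R>1$ such that $x(k)\in R\X_f$ for all $k>N$. Any $R>1$ with $\X(v_0)\subseteq R\X_f$ has this property. Then:
\begin{enumerate}
\item[(a)] $V_\gamma(x(k))\le\gamma^k\rho^{\,k-N}v_0$ for all $k\ge N$;
\item[(b)] $x(k)\in\Xo$ for all
\[
k\ge N+1+\left\lceil\frac{\log_+(v_0/v_*)}{\log(1/(\gamma\rho))}\right\rceil;
\]
\item[(c)] there is $T^*<\infty$, independent of $x(0)\in\Xs$ and of the choice of minimizers, such that $x(k)\in\Xo$ for all $k\ge T^*$.
\end{enumerate}
\end{theorem}

\textit{Proof.} By \eqref{eq:decay} the trajectory stays in the compact set $\X(v_0)$, which justifies the stated choice of $R$.

(a) Fix $T\ge N$. Lemma~\ref{lem:gap} gives the factor $\gamma\rho$ in each of the first $T-N$ steps and the factor $\gamma$ in each of the last $N$. Hence $V_\gamma(x(T))=E_T\le\gamma^T\rho^{T-N}v_0$.

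(b) Let $q$ be the ceiling in the statement and take $T=N+1+q$. Lemma~\ref{lem:gap}(i) gives $E_q\le(\gamma\rho)^qv_0\le v_*$. Since $q+1=T-N$, Lemma~\ref{lem:gap}(ii) gives $E_{q+1}=0$. Thus $V_\gamma(x(T))=E_T=0$, and the value remains zero by Lemma~\ref{lem:shift}.

(c) With $\tilde\bu_k$ as above, for every $k\ge0$ we have
\[
x(k+N)=x_N(x(k),\bu_k^*)+G(\tilde\bu_k-\bu_k^*)\in Y,
\]
where $Y=\X_f+G(\U^N-\U^N)$ is compact. Apply (b) to the trajectory that starts at $x(N)$. We may take any $R>1$ with $Y\subseteq R\X_f$, and the initial value is at most the maximum of $J_\gamma$ on $Y\times\U^N$. Neither bound depends on the trajectory. \qed

The bound in (a) does not involve $A$, $B$ or the dimension. Among such bounds it is the best possible at every time.

\begin{theorem}\label{th:sharp}
Let $T\ge N\ge3$, $\gamma\in(0,1]$, $\lambda\in[0,1)$, $R>1$ and $0<\mu<\rho$. There is a system of dimension $2T+1$ that satisfies Assumptions~\ref{as:base} and~\ref{as:lin} and has a closed-loop trajectory in $R\X_f$ with
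\[
\ell(x(T))=V_\gamma(x(T))=\gamma^T\mu^{T-N}V_\gamma(x(0))>0.
\]
\end{theorem}

\textit{Proof.} Put $\beta=1-\mu\lambda$ and
\[
\eta=R(1-\mu)-\beta=(R-\lambda)(\rho-\mu)>0.
\]
The state has coordinates $z_0,\dots,z_T,y_1,\dots,y_T$. For $1\le t\le T$ there are inputs $|\nu_t|\le R$ and $|w_t|\le\beta$, and
\[
z_0^+=0,\qquad z_t^+=\nu_t,\qquad y_t^+=z_{t-1}-\mu\nu_t-w_t.
\]
The rows of $c$ are $\pm z_t-R$ and $\gamma^t\mu^{t-1}(\pm y_t-\eta)$ for all coordinates, together with
\begin{equation}\label{eq:row}
\gamma^T\mu^{T-1}\big(y_T-\eta+\mu(z_T-1)\big).
\end{equation}
Let $\X_f=\{|z_t|\le1,\ |y_t|\le\eta\text{ for all }t\}\subseteq\X$. The inputs $\nu_t=\lambda z_{t-1}$ and $w_t=\beta z_{t-1}$ give $y_t^+=0$, so $\X_f$ is $\lambda$-contractive.

From now on, unspecified coordinates and inputs are zero. Let $x(0)$ have $z_0=R$, let $x(k)$ have $(z_k,y_k)=(R,\eta)$ for $1\le k\le T$, and let $x(k)=0$ for $k>T$. This trajectory lies in $R\X_f$, and is generated by $(\nu_{k+1},w_{k+1})=(R,\beta)$ at times $k<T$. Its only violation is $\ell(x(T))=\gamma^T\mu^T(R-1)$. It suffices to show that each of its steps begins an optimal plan and that, for $0\le k\le T$,
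\begin{equation}\label{eq:value}
V_\gamma(x(k))=\gamma^k\mu^\tau(R-1),\qquad\tau=\min\{k+N,T\}.
\end{equation}
From time $T$ onwards the zero plan is optimal, so let $k<T$.

\emph{Lower bound.} Take a feasible plan at $x(k)$. Let $\bar z_t,\bar y_t$ be the coordinates $z_t,y_t$ of its state at stage $t-k$, and put $s_t=R-\bar z_t$. Then $s_k=0$, and $w_t\le\beta$ gives
\[
\bar y_t-\eta\ge\mu s_t-s_{t-1},\qquad k<t\le\tau.
\]
For $k<t<\tau$, stage $t-k$ therefore costs at least $\gamma^k(\mu^ts_t-\mu^{t-1}s_{t-1})$. These bounds sum to $\gamma^k\mu^{\tau-1}s_{\tau-1}$. Also,
\[
e:=\bar y_\tau-\eta+\mu(\bar z_\tau-1)\ge\mu(R-1)-s_{\tau-1}.
\]
If $\tau=k+N$, the terminal constraint forces $e\le0$. Otherwise $\tau=T<k+N$, and by \eqref{eq:row} stage $\tau-k$ costs at least $\gamma^k\mu^{\tau-1}e$. In both cases the total cost is at least $\gamma^k\mu^\tau(R-1)$.

\emph{Upper bound.} If $k+N>T$, following the trajectory is feasible and has this cost. If $k+N\le T$, follow it until time $\tau-2\ge k+1$. Then apply $(\nu_{\tau-1},w_{\tau-1})=(R-\mu(R-1),\beta)$, followed by $(\nu_\tau,w_\tau)=(1,\beta)$. The terminal state has $(z_\tau,y_\tau)=(1,\eta)$ and lies in $\X_f$. The only violation is at stage $N-1$, where $y_{\tau-1}-\eta=\mu^2(R-1)$, and it costs $\gamma^k\mu^\tau(R-1)$. In both cases the plan is optimal and passes through $x(k+1)$. \qed

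\textbf{Remarks.} Since $T$ is arbitrary, the recovery time cannot be bounded in terms of $N,\gamma,\lambda,R$ and $v_0$ alone. A system-dependent constant such as $v_*$ is needed in Theorem~\ref{th:linear}(b).

\subsection{Stability of the MPC formulation}
None of the results above uses continuity of the value function. Continuity is asserted in \cite[Lemma III.2]{Huang}, but it can fail for nonlinear dynamics with a hard terminal constraint. Indeed, take \eqref{eq:counter} in case (b), with $a_i=g^i(1)$ and $p_*=1/(1+a_{N-1})$. The plan $(0,\dots,0,2)$ shows that $V_1(p_*,1,0)=0$. For $p_*<p\le1$, the state $(p,1,0)$ is feasible, but the first input greater than $1$ must be applied by stage $N-2$. Hence $V_1(p,1,0)\ge p_*(1+a_{N-2})-1>0$. We therefore make continuity a hypothesis, and verify it in the usual linear cases.

\begin{lemma}\label{lem:cont}
If Assumption~\ref{as:lin} holds and $\X_f$ is a polytope or an ellipsoid, then $V_1:\Xs\to\R$ is continuous at every point of $\Xo$.
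\end{lemma}

\textit{Proof.} Let $x^j\in\Xs$ converge to $x\in\Xo$, and let $\bu$ be a feasible plan of zero cost at $x$. It suffices to find plans $\bu^j\to\bu$ that are feasible at $x^j$. For a polytope, apply Lemma~\ref{lem:hoffman} to the conditions $\bv\in\U^N$, $A^Nx^j+G\bv\in\X_f$.

For an ellipsoid, suppose first that a feasible plan $\bu^\circ$ at $x$ ends in the interior. For each $t\in(0,1]$, the plan $(1-t)\bu+t\bu^\circ$ is feasible at $x^j$ for large $j$, and we let $t\to0$ sufficiently slowly. Otherwise, the end points of the feasible plans at $x$ form a convex subset of the boundary, hence a single point $z$. Let $z^j$ be the end point of a feasible plan at $x^j$. Compactness of $\U^N$ gives $z^j\to z$. Now apply Lemma~\ref{lem:hoffman} to $\bv\in\U^N$, $G\bv=z^j-A^Nx^j$. \qed

\begin{theorem}\label{th:stable}
The set $\Xo$ is asymptotically stable in $\Xs$ in each of the following cases:
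\begin{enumerate}
\item[(a)] $\gamma<1$ and $V_1$ is continuous at every point of $\Xo$;
\item[(b)] $\gamma\le1$, Assumption~\ref{as:lin} holds, and $\X_f$ is a polytope or an ellipsoid.
\end{enumerate}
\end{theorem}

\textit{Proof.} Convergence follows from Theorems~\ref{th:rate} and~\ref{th:linear}. Given $\epsilon>0$, choose $v>0$ with $\omega(\gamma^{1-N}v)<\epsilon$. By continuity and compactness of $\Xo$, there is $\delta>0$ such that $V_1\le v$ at all feasible states within $\delta$ of $\Xo$. From such a state, \eqref{eq:compare} and \eqref{eq:dist} give $|x(k)|_{\Xo}<\epsilon$ for all $k$. \qed

\subsection{Predictive control barrier function (PCBF)}
Continuity can also be obtained by softening the terminal constraint, as in \cite{WZ}. The positive part of the terminal CBF in \cite[Theorem III.6]{WZ} satisfies the next assumption.

\begin{assumption}\label{as:term}
There are a continuous $h:\R^n\to[0,\infty)$ and $\bar h>0$ such that $\X_f=\{h=0\}\subset\mathrm{Int}(\X)$, the set $D_f=\{h\le\bar h\}$ is compact, and $h^+(x):=\min_{u\in\U}h(f(x,u))<h(x)$ on $D_f\setminus\X_f$.
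\end{assumption}

We first rescale $h$ so that it decays geometrically, a device familiar from converse Lyapunov theory \cite{JW}.

\begin{lemma}\label{lem:psi}
Let Assumption~\ref{as:term} hold and $\gamma\in(0,1)$. There is a continuous, strictly increasing $\psi_0:[0,\infty)\to[0,\infty)$ with $\psi_0(0)=0$ such that, for all large $\sigma$, the function $\psi=\sigma\psi_0$ satisfies
\begin{equation}\label{eq:psi}
\ell(x)+\gamma^{-1}\psi(h^+(x))\le\psi(h(x)),\qquad x\in D_f.
\end{equation}
\end{lemma}

\textit{Proof.} The function $h^+$ is continuous and vanishes on $\X_f$. For $s\in[0,\bar h]$ let
\[
d(s)=\min_{x\in D_f}\big[(s-h(x))_++h(x)-h^+(x)\big].
\]
Then $d$ is $1$-Lipschitz, $d(0)=0$, $0<d(s)\le s$ for $s>0$, and $d(h(x))\le h(x)-h^+(x)$ on $D_f$. Thus $\phi(s)=s-d(s)/2$ is continuous and strictly increasing, $0<\phi(s)<s$ for $s>0$, and $h^+\le\phi\circ h$ on $D_f$. The iterates $\phi^j(\bar h)$ decrease to zero.

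On $[\phi(\bar h),\infty)$, let $\psi_0$ be affine with $\psi_0(\phi(\bar h))=\gamma/2$ and $\psi_0(\bar h)=1$. Extend it by $\psi_0(\phi(s))=\frac\gamma2\psi_0(s)$ for $s\in(0,\bar h]$, and by $\psi_0(0)=0$. The result is continuous and strictly increasing, and $\gamma^{-1}\psi(h^+)\le\psi(h)/2$ on $D_f$.

Finally, $\ell=0$ on $\X$, while $h$ is positive on the compact set $D_f\setminus\mathrm{Int}(\X)$. Hence $\ell\le\psi(h)/2$ on $D_f$ for large $\sigma$. \qed

\begin{theorem}\label{th:cbf}
Let Assumption~\ref{as:term} hold, let $\gamma\in(0,1)$, and let $Q\subseteq\Xs$ be bounded. For all large $\sigma$,
\[
W(x)=\min_{\bu\in\U^N}\big[J_\gamma(x,\bu)+\gamma^{-N}\psi(h(x_N(x,\bu)))\big]
\]
is an exponential CBF with rate $\gamma$ and safe set $\Xo$. Its domain $D=\{W\le\gamma^{-N}\psi(\bar h)\}$ is compact and contains $Q$ and a neighbourhood of $\Xo$. Applying the first input of any minimizer renders $\Xo$ asymptotically stable in $D$, with $\ell(x(k))\le\gamma^kW(x(0))$.
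\end{theorem}

\textit{Proof.} The function $W$ is the minimum of a continuous function over a fixed compact set, so it is continuous. It is non-negative and vanishes exactly on $\Xo$, so $D$ is a neighbourhood of $\Xo$. Its sublevel sets are compact because $W\ge\ell$. For every $\sigma$ we have $W\le V_\gamma$ on $\Xs$, and $V_\gamma$ is bounded on $Q$. Hence $Q\subseteq D$ for large $\sigma$.

Let $x\in D$. Any minimizer $\bu^*$ ends in $D_f$. Shift it and append an input that attains $h^+$ at its end point. By \eqref{eq:psi}, the new plan shows that
\[
W(f(x,u_0^*))\le\gamma\big(W(x)-\ell(x)\big).
\]
Thus $D$ is invariant and $\ell(x(k))\le W(x(k))\le\gamma^kW(x(0))$. For small $v>0$ the sets $\{W\le v\}$ are invariant compact neighbourhoods of $\Xo$, and they decrease to $\Xo$ as $v\downarrow0$. Asymptotic stability follows. \qed

\textbf{Remarks.} In \cite[Theorem III.6]{WZ} the stabilized set is the feasible set of a tightened problem. Theorem~\ref{th:cbf} stabilizes all of $\Xo$ from the same terminal ingredients, with a prescribed decay rate of the violations.

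\section{Examples}
\subsection{Unstable Linear Example}
The linear example of \cite{Huang} has $N=10$, $\|x\|_\infty\le1$, $|u|\le1.5$, $\X_f=\{x^\top Px\le0.6\}$ and
\begin{gather*}
A=\begin{bmatrix}1.5&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.5\\0.5\end{bmatrix},\\
P=\begin{bmatrix}3.3729&0.3776\\0.3776&1.1956\end{bmatrix}.
\end{gather*}
For its terminal gain $K=[-1.3735,\,-1.6166]$, direct calculation gives $P-(A+BK)^\top P(A+BK)\succeq0.99I$, $P\preceq3.44I$ and $|Kx|\le1.21$ on $\X_f$. Assumption~\ref{as:lin} therefore holds with $\lambda=0.85$. By Theorem~\ref{th:linear}, the controller simulated in \cite{Huang} enters $\Xo$ in uniformly bounded time.

With $\ell(x)=(\|x\|_\infty-1)_+$ we have $\X(v)\subseteq3(1+v)\X_f$. For instance, $V_1(x(0))\le1/3$ allows $R=4$, which gives $\rho=20/21$.

\subsection{Linear Example with a Terminal Equality}
Contractivity cannot be dropped from Theorem~\ref{th:linear}. Let $(z_1,z_2,z_3)^+=(z_2,z_3,u)$, $|u|\le2$, $N=4$ and $\X_f=\{0\}$. Let $c$ have the rows $\pm z_j-2$ and $z_1+z_2-z_3-1$. At $x=(1,1,1)$ the feasible plans are $(u,0,0,0)$, with cost
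\[
J_\gamma=\gamma^{-1}(1-u)_++\gamma^{-2}u_++\gamma^{-3}(u-1)_+.
\]
For $\gamma=1$ every $u\in[0,1]$ is optimal, and $u=1$ leaves the state unchanged. The closed loop can thus keep $V_1=1$ forever, or wait arbitrarily long and then choose $u=0$, which causes a violation of size $1$. For $\gamma<1$ the only optimal choice is $u=0$, and $x(2)\in\Xo$.

\subsection{Nonlinear Example}
The nonlinear example of \cite{Huang} has analytic dynamics, $\X_f=\{0\}$ and $N=10$. By Theorem~\ref{th:rate}, any $\gamma<1$ makes the distance to $\Xo$ decay exponentially from every feasible state. The violation ratio $\gamma^{-8}$ is below $1.09$ for $\gamma=0.99$ and below $2.33$ for $\gamma=0.9$.

\section{Conclusion}
We strengthened the convergence theorem of \cite{Huang} to quantitative convergence to the predictive safe set, without tightening. For continuous nonlinear dynamics this requires a change of controller. For $N\ge3$, geometric weights attain the best worst-case trade-off between rate and total violation among time-invariant state feedbacks. For linear dynamics with a contractive terminal set, the original controller already recovers in uniformly bounded time. We have not treated persistent disturbances, and the corresponding trade-off in that setting remains to be determined.

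\end{document}
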